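# Multiple Bottlenecks in Minimal-Norm Networks: Where the Nonlinearity Goes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacot [1] showed that almost every layer of a very deep minimal-norm ReLU network is low-dimensional. The exceptions are usually pictured at the two ends, around a single bottleneck. We ask where they actually are. For any finite training set with distinct positive labels, we prove that every high-dimensional layer lies within a bounded distance of the input or at depth $L/2+o(L)$. Thus there is either one bottleneck or two of equal length. The second case occurs on an open set of training sets, which includes all non-monotone data on the positive half-line. The representation cost is then $L+R^{(1)}+(2+o(1))\log^2L/L$, so it has no Taylor expansion in $1/L$. For functions of rank at least three there is no such restriction: minimal norm can force any number of high-dimensional representations, with prescribed dimensions, at prescribed relative depths.

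## 1 Introduction

The representation cost of a function $f$ is the least squared parameter norm of a depth $L$ network computing it. It grows like $LR^{(0)}(f)$, where $R^{(0)}$ is a notion of rank [2]. The next terms of the proposed expansion
$$LR^{(0)}+R^{(1)}+\tfrac1LR^{(2)}+O(L^{-2})$$
are studied in [1], which also proves a bottleneck structure: almost all weight matrices are close to rank $R^{(0)}(f)$.

That theorem counts the exceptional layers without locating them. The usual picture [2, Section 4.3] consists of a short encoder, a long stretch of identity layers and a short decoder. The possibility of several bottlenecks is mentioned in [1], with no example and no restriction.

The first two terms of the expansion cannot decide the matter. If a nonlinear block has $k$-dimensional inputs and outputs, an identity layer costs $k$ on either side of it. The position of the block is selected by terms that vanish as $L\to\infty$, so we have to determine those terms sharply.

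### 1.1 Contributions

We first consider finite training sets with scalar labels, for which $R^{(0)}=1$. We prove that the encoder has bounded depth, and that the only other place for a high-dimensional layer is the middle of the network. We also find the sharp worst-case rate of convergence to $R^{(1)}$, including its constant (Theorem 1).

We then show that the middle is really used, on open sets of training data. The bottleneck can be interrupted there simultaneously in the weights, the pre-activations and the activations (Theorem 2).

Finally, in rank $k\ge3$, we realize every finite pattern of interruptions of the activations at rational depths, with an NTK of order $L$ (Theorem 3).

### 1.2 Related Works

The closest results are Theorem 6 and Corollary 8 of [1], and the averaged low-rank bounds of [5]. They do not locate the exceptional layers. A separation into slow and fast layers in leaky ResNets is described in [6]. The first saddle escape of a deep ReLU network has nearly rank-one layers except at the beginning [7]. Function spaces associated with deep networks are studied in [8, 9]. We know of no earlier proof that minimal norm can force a high-dimensional layer in the interior of a bottleneck.

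Our upper bound uses a device from [1, Appendix D.1]: rescale slowly, apply a nonlinearity, and undo the rescaling. There it produces a competitor for one function, and the minimizers are not identified. Normalizing by the product of the layer norms goes back to [10], and our treatment of shallow univariate maps follows [11]. The effect of penalizing biases in shallow networks is studied in [12].

## 2 Setup

A network of depth $L$ computes
$$\alpha_0(x)=x,\qquad \tilde\alpha_\ell=W_\ell\alpha_{\ell-1}+b_\ell,\qquad \alpha_\ell=\sigma(\tilde\alpha_\ell),\qquad f_\theta=\tilde\alpha_L,$$
where $\sigma$ is the ReLU. As in [1], the biases are penalized: $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$.

### 2.1 Representation Cost

The cost $R(f;\Omega,L)$ is the infimum of $\|\theta\|^2$ over networks of arbitrary finite widths that agree with $f$ on $\Omega$. A network attaining it is a *minimizer*.

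A *training set* consists of $N\ge2$ distinct inputs $X=(x_1,\dots,x_N)$ in $\mathbb R^d$ and distinct labels $y_i>0$. We write $R(L)$ for its cost. Minimizers exist for $L\geq 2$, since a width of $N(N+1)$ suffices [3].

The *thickness* of a matrix is the ratio $s_2/s_1$ of its two largest singular values. The thickness of a representation is that of its matrix on $X$, after subtracting the mean over the inputs. Layer $\ell$ is *$\eta$-thick* if one of $W_\ell$, $\alpha_{\ell-1}(X)$, $\tilde\alpha_\ell(X)$ has thickness at least $\eta$.

## 3 Finite Training Sets: One or Two Bottlenecks

**Theorem 1.** *For every training set, $R^{(1)}=\lim_{L\to\infty}(R(L)-L)$ exists. Furthermore:*

1. $0\le R(L)-L-R^{(1)}\le(2+o(1))\dfrac{\log^2L}{L}$.
2. *For every $\eta>0$ there is a constant $C_\eta$ such that every $\eta$-thick layer $\ell$ of every minimizer satisfies*
$$\ell\le C_\eta\qquad\text{or}\qquad \ell=L/2+o(L).$$
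3. *Along any sequence of minimizers with an $\eta$-thick layer of the second kind,*
$$R(L)=L+R^{(1)}+(2+o(1))\frac{\log^2L}{L},$$
*and $\alpha_\ell(X)$ has diameter $L^{-\min(p,1-p)+o(1)}$ whenever $\ell/L\to p$.*

Informally, a one-dimensional ReLU representation lies on a ray, and folding it requires a bias. Shrinking the representation by $e^{-T}$ reduces the cost of that bias to order $e^{-2T}$. Shrinking over $pL$ layers and expanding over the others costs about $2T^2/(p(1-p)L)$. The best choice is $T\approx\frac12\log L$ and $p=\frac12$.

The main difficulty is to rule out networks that gain more by spreading weak nonlinearities over the whole depth. We show that, with biases unpenalized, any computation on the training set can be compressed into $O(n)$ layers at an additional cost of $O(1/n)$. This does not require knowing $R^{(1)}$.

### 3.1 Existence of the Second Bottleneck

Let $f_0$ be the continuous staircase on $[1,6]$ with $f_0(1)=0$ and slopes $1,0,2,0,1$ on the five unit intervals.

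**Theorem 2.** *Take inputs $x_i=\xi_ie_1\in\mathbb R^d$ with $0<\xi_1<\dots<\xi_N$. In each case below there is an $\eta>0$ such that, for this training set and all sufficiently close ones, every minimizer of large depth has a layer $\ell=L/2+o(L)$ with the stated property.*

1. *If the labels are not monotone in $i$, then $\alpha_{\ell-1}(X)$ has thickness at least $\eta$.*
2. *Let $\lambda>0$ be small enough, let $n>5/\lambda$ be an integer, let the $\xi_i$ be the grid of mesh $1/n$ in $[1,6]$, and let $y_i=f_0(\xi_i)+\lambda\xi_i$. Then $W_\ell$, $\alpha_{\ell-1}(X)$ and $\tilde\alpha_\ell(X)$ all have thickness at least $\eta$.*

In both cases Theorem 1(3) applies, so the second correction $R^{(2)}$ is infinite. Three data points already suffice for this.

### 3.2 Narrowness of These Minima

Take a generic $x$ at which $\|Jf_\theta(x)\|$ is bounded below. The proof of Theorem 1(3) gives $\|J\tilde\alpha_\ell(x)\|\le L^{-\min(p,1-p)+o(1)}$. Since $Jf_\theta=\partial_{b_\ell}f_\theta\cdot J\tilde\alpha_\ell$, the bias derivatives contribute at least $L^{2-o(1)}$ to the NTK at $x$.

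One might therefore hope that an NTK of order $L$, as assumed in [1], guarantees a single bottleneck. The next section shows that it does not.

## 4 Higher Rank: Any Number of Bottlenecks

**Theorem 3.** *Let $k\ge3$, let $0<p_1<\dots<p_m<1$ be rational, and let $d_1,\dots,d_m>k$ be integers. There are a ball $\Omega\subset\mathbb R^k$ and a piecewise linear $f:\Omega\to\mathbb R^k$ with $R^{(0)}(f)=k$ and the following property. Whenever all $p_jL$ are integers, minimizers exist, and each of them satisfies*
$$\dim\operatorname{span}\alpha_\ell(\Omega)=\begin{cases}d_j&\text{if }\ell=p_jL,\\ k&\text{otherwise.}\end{cases}$$
*The kernel $\alpha_\ell(x)^T\alpha_\ell(y)$ depends only on $\ell/L$, and the NTK is $O(L)$ on $\Omega$.*

Since the kernels do not depend on the depth, the additional dimensions do not fade as $L\to\infty$. The representation geodesic of [1] is therefore discontinuous at every $p_j$. Here only the activations are affected: the weights and pre-activations have rank $k$ throughout.

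The construction uses the linear part of $f$ as a clock. A minimizer must apply that part at constant speed, and each kink of $f$ is free of cost at exactly one time.

## 5 Conclusion

Minimal-norm networks need not consist of an encoder, identity layers and a decoder. On finite training sets with distinct positive labels they have one bottleneck or two equal ones. In rank at least three their activations can have any number of bottlenecks.

These results concern global minimizers, and Theorems 1 and 2 are asymptotic in the depth for fixed data. We have not treated vector-valued training labels or rank two. We also do not know whether the weight matrices can be forced to have more than two bottlenecks.

## Appendix A. Compressing Deep Networks

### A.1 Conventions

A *configuration* $h=(h^1,\dots,h^N)$ is *tame* if its mutual distances lie in $[1/C_0,C_0]$. Put $\mathcal V(h)=\sum_{i<i'}\|h^i-h^{i'}\|^2$.

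The positive constants $c,C$ and the small constant $a_0$ depend only on $N$ and $C_0$. In Appendices B and C they depend on the training set, locally uniformly. They never depend on depths or widths.

The *gain* of a network is $\prod_\ell\|W_\ell\|_F$. A *unit network* has $\|W_\ell\|_F=1$ for all $\ell$. Put $\rho_\ell=\sum_{j\le\ell}\log\|W_j\|_F$. The *normalization* of a network is the unit network with weights $W_\ell/\|W_\ell\|_F$ and biases $\hat b_\ell=e^{-\rho_\ell}b_\ell$. Its configurations are
$$z_\ell^i=e^{-\rho_\ell}\tilde\alpha_\ell(x_i),\qquad h_\ell^i=\sigma(z_\ell^i),$$
except that $h_0$ is the input and $h_L=z_L$. Conversely, a unit network and any profile $(\rho_\ell)$ with $\rho_0=0$ determine a network.

Distances never increase along $h_0,z_1,h_1,\dots$. So if the inputs and outputs of a unit network are tame, all its configurations are tame. The *activities*
$$a_\ell=\mathcal V(h_{\ell-1})-\mathcal V(h_\ell)\ge0$$
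then satisfy $\sum_\ell a_\ell\le C$. We write $\bar a_\ell=a_\ell+a_{\ell+1}$.

A *shallow map* is a function $\Phi(t)=m_0+\sum_\nu m_\nu\sigma(w_\nu t+b_\nu)$ of a real variable, possibly vector-valued. Its *mass* is $\sum_\nu\|m_\nu\||w_\nu|$. After rescaling its neurons, it is a two-layer network whose gain equals its mass. On a finite set, an affine map of slope $m$ has a representation of mass $\|m\|$.

We use two elementary facts.

**(I)** By linear interpolation, the values of a shallow map on a tame configuration can be changed by vectors of norm at most $\varepsilon$ at an additional mass $C\varepsilon$.

**(F)** If $\tau<0<\tau'$, then $\sigma$ shortens the distance between $\tau w$ and $\tau'w$ by at least $\min(|\tau|,\tau')\|w\|$. Indeed, $\|\sigma(\tau'w)-\sigma(\tau w)\|\le\max(|\tau|,\tau')\|w\|$.

**Splitting.** Let a neuron have pre-activations $\zeta^1,\dots,\zeta^N$. On these values and up to an additive constant, $\sigma(\zeta)$ is a convex combination of at most two functions $\sigma(\zeta-\zeta^i)$. Replace the neuron by corresponding copies, multiplying incoming and outgoing weights by the square roots of the coefficients.

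This multiplies the incoming matrix on the left by an isometry and preserves both Frobenius norms. After adjusting the next bias, the next pre-activations are unchanged.

In a split layer, every pre-activation vanishes at some data point. Each neuron is therefore either *linear*, meaning nonnegative on all the data, or *clipping*, in which case its activation vanishes at two data points.

### A.2 Layers of Small Activity

For $\|W\|_F=1$, write $W=suv^T+E$, where $(s,u,v)$ is a top singular triple. Put $r=\|E\|_F$, so that $s^2+r^2=1$.

**Lemma 4.** *Let $h$ be tame, $z^i=Wh^i+b$ and $t^i=v^Th^i$. If $\mathcal V(h)-\mathcal V(z)\le a\le a_0$, then*
$$r\le C\sqrt a,\qquad \|(I-vv^T)(h^i-h^{i'})\|\le C\sqrt a,$$
$$z^i=z^1+s(t^i-t^1)u+e^i,\qquad e^i\perp u,\quad\|e^i\|\le Cr\sqrt a.\tag{1}$$
*If the layer is split and $\mathcal V(h)-\mathcal V(\sigma(z))\le a$, then the set $J$ of clipping neurons satisfies $\|u_J\|\le C\sqrt a$.*

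*Proof.* Let $n$ be the unit vector along $h^i-h^{i'}$. Then $\|Wn\|^2\ge1-Ca$, so $s^2\ge1-Ca$ and $r^2\le Ca$. Since $\|Wn\|^2\le(v^Tn)^2+r^2$, also $(v^Tn)^2\ge1-Ca$. Equation (1) follows with $e^i=E(h^i-h^1)$, because $Ev=0$ and $u^TE=0$.

Let $J'$ be the set of neurons whose activation vanishes at both $i$ and $i'$. Then
$$\|(z^i-z^{i'})_{J'}\|^2\le\|z^i-z^{i'}\|^2-\|\sigma(z^i)-\sigma(z^{i'})\|^2\le a.$$
By (1), $\|u_{J'}\|\le C\sqrt a$. Sum over the pairs. ∎

In particular, an $\eta$-thick layer has $a_\ell\ge c\eta^2$.

We write $t_\ell^i=v_\ell^Th_{\ell-1}^i$. If $a_\ell,a_{\ell+1}\le a_0$, then $t_\ell$ and $t_{\ell+1}$ are tame, and their mutual distances differ by $O(\bar a_\ell)$. They are therefore in the same order, up to reversal.

The next lemma passes a layer through a single number, at a cost that is quadratic in the activity.

**Lemma 5.** *Let $h$ be tame, $\|W\|_F=\|M\|_F=1$ and $o^i=M\sigma(Wh^i+b)$. Suppose that $a=\mathcal V(h)-\mathcal V(o)\le a_0$. Then a shallow map of mass at most $1+Ca^2$ sends each $t^i=v^Th^i$ to $o^i$.*

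*Proof.* Split the layer. This preserves $s,v,r$ and only translates $o$. All of Lemma 4 now applies.

Let $n$ be the unit vector along $\sigma(z^1)-\sigma(z^2)$. Then $\|Mn\|^2\ge1-Ca$, so $\|M(I-nn^T)\|_F\le C\sqrt a$. The ReLU multiplies each coordinate of $z^1-z^2$ by a number in $[0,1]$, so
$$\|(z^1-z^2)-(\sigma(z^1)-\sigma(z^2))\|^2\le\|z^1-z^2\|^2-\|\sigma(z^1)-\sigma(z^2)\|^2\le a.$$
By (1), $n$ is within $C\sqrt a$ of $\pm u$. Writing $M_J$ for the columns indexed by $J$, and using $\|u_J\|\le C\sqrt a$, we obtain
$$\|M(I-uu^T)\|_F\le C\sqrt a,\qquad\|M_J\|_F\le C\sqrt a.$$

Put $\bar z(t)=z^1+s(t-t^1)u$ and
$$\Phi(t)=\sum_{\nu\notin J}M_\nu\bar z_\nu(t)+\sum_{\nu\in J}M_\nu\sigma(\bar z_\nu(t)).$$
By Cauchy–Schwarz, $\Phi$ has mass at most $s$ on the data. Using $\sigma(\zeta)=\zeta+\sigma(-\zeta)$,
$$o^i-\Phi(t^i)=Me^i+M_J\big[\sigma(-z^i_J)-\sigma(-\bar z_J(t^i))\big].$$
Since $e^i\perp u$, this has norm at most $C\sqrt a\,\|e^i\|\le Cra$. Correcting the error by (I) gives total mass at most
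$$s+Cra\le1-\tfrac12r^2+Cra\le1+Ca^2.\qquad∎$$

### A.3 Depth and Biases

**Lemma 6.** *Let a unit network have tame inputs and outputs, and let $\varepsilon>0$ be small enough. Some network of depth at most $C/\varepsilon$ and gain at most $e^{C\varepsilon}$ has the same inputs and outputs. Each of its pre-activation configurations is collinear or occurs in the original network.*

*Proof.* Call a hidden layer $\ell$ *quiet* if $\bar a_\ell\le\varepsilon$. At most $C/\varepsilon$ layers are not quiet. Consider a maximal run $\ell_0,\dots,\ell_1$ of quiet layers. Choose the signs of the $v_\ell$ and label the points so that $t_\ell^1<\dots<t_\ell^N$ throughout the run.

For $\ell_0\le\ell<\ell_1$, apply Lemma 5 with $M=v_{\ell+1}^T$. The drop in $\mathcal V$ is $O(\bar a_\ell)$ by Lemma 4. We obtain a shallow map $t_\ell\mapsto t_{\ell+1}$ of mass at most $1+C\bar a_\ell^2$. Let $\gamma_\ell\in\mathbb R^{N-1}$ list its secant slopes between consecutive points. Each is $1+O(\bar a_\ell)$.

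Let $\mathcal K$ be the convex cone of sums of a nonnegative nondecreasing sequence and a nonnegative nonincreasing sequence. The secant slopes of a single neuron are monotone and bounded in modulus by its mass. Summing over neurons gives
$$(1+C\bar a_\ell^2)\mathbf 1-\gamma_\ell\in\mathcal K.$$
Any vector with entries bounded by $\tau$ enters $\mathcal K$ after adding $2N\tau\mathbf 1$. Since $\log\gamma_\ell=\gamma_\ell-\mathbf 1+O(\bar a_\ell^2)$, it follows that
$$C\bar a_\ell^2\mathbf 1-\log\gamma_\ell\in\mathcal K.$$

Sum these relations over the run. The secant slopes of $t_{\ell_0}\mapsto t_{\ell_1}$ are then $\exp(C\sum\bar a_\ell^2)$ times the entrywise product of two monotone sequences in $(0,1]$. A piecewise linear function with positive monotone slopes has a representation whose mass is its largest slope. So two shallow maps send $t_{\ell_0}$ to $t_{\ell_1}$, with product of masses at most $\exp(C\sum\bar a_\ell^2)$.

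Lemma 5 with $M=W_{\ell_1+1}$ gives a third shallow map, from $t_{\ell_1}$ to $z_{\ell_1+1}$. Replace layers $\ell_0,\dots,\ell_1+1$ by $v_{\ell_0}^T$ followed by these three maps. This takes four layers, and the new hidden pre-activations are collinear.

Different runs replace disjoint sets of layers, and there are $O(1/\varepsilon)$ runs. Finally, $\sum_{\text{quiet}}\bar a_\ell^2\le C\varepsilon$. ∎

**Lemma 7.** *Let a unit network have tame inputs and outputs of norm at most $A$. Some unit network of the same depth has the same inputs and outputs and satisfies $\sum_\ell\|b_\ell\|^2\le C(1+A^2)$.*

*Proof.* Split every hidden layer, and let $a_\ell$ denote the new activities. Every coordinate vanishes at some data point, so $\|z_\ell^i\|^2\le\mathcal V(z_\ell)\le C$ in all hidden layers.

A linear neuron may be reflected, $\zeta\mapsto\max_i\zeta^i-\zeta$. This changes only biases and signs of weights, and preserves all distances.

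In a maximal run of hidden layers with $a_\ell\le a_0$, choose one index $i$ that is an endpoint of every $t_\ell$. Reflect the linear neurons so that $u_\nu(t^{i'}-t^i)\ge0$ for all $i'$. Let $i'$ be a point where neuron $\nu$ vanishes. By (1),
$$|z_\nu^i|\le|e_\nu^i-e_\nu^{i'}|\quad(\nu\notin J),\qquad |z_\nu^i|\le C|u_\nu|+|e_\nu^i-e_\nu^{i'}|\quad(\nu\in J).$$
Hence $\|z_\ell^i\|^2\le Ca_\ell$ throughout the run.

Now $b_\ell=z_\ell^i-W_\ell\sigma(z_{\ell-1}^i)$. So $\|b_\ell\|^2\le C(a_{\ell-1}+a_\ell)$ when both layers belong to the run. The same bound holds when one of the two activities exceeds $a_0$, because $\|b_\ell\|\le C$. The first and last biases have norm at most $C+A$. Summing proves the claim. ∎

## Appendix B. Proof of Theorem 1

### B.1 A Priori Bounds

Put $\Delta(L)=R(L)-L$. The labels are positive, so we can append an identity neuron to any interpolant. Hence $\Delta$ is nonincreasing, and $\Delta(L)\le\Delta(2)\le C$.

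With $\psi(t)=e^{2t}-1-2t\ge0$, every interpolating network satisfies
$$\|\theta\|^2=L+2\rho_L+\sum_\ell\kappa_\ell,\qquad\kappa_\ell=\psi(\rho_\ell-\rho_{\ell-1})+\|b_\ell\|^2.\tag{2}$$
The gain bounds the Lipschitz constant, so $\rho_L\ge-C$. Thus $\Delta$ converges to a finite limit $R^{(1)}$.

For a minimizer, (2) gives $|\rho_L|\le C$ and $\sum\kappa_\ell\le C$. Its normalization is therefore tame. Optimality under rescaling a hidden layer gives $\|W_{\ell+1}\|_F^2=\|W_\ell\|_F^2+\|b_\ell\|^2$. So $\rho$ is convex, and $\rho_\ell\le C$ for all $\ell$.

Define
$$K_\ell=\sum_{j\ge\ell}\kappa_j,\qquad P_\ell=\sum_{j\le\ell}\sqrt{\kappa_j}\le C\sqrt\ell.$$
The increments of $\rho$ are bounded, so $|\rho_\ell-\rho_{\ell-1}|\le C\sqrt{\kappa_\ell}$. Consequently,
$$|\rho_\ell|\le CP_\ell,\qquad\|h_\ell^i\|\le\|x_i\|+\sum_{j\le\ell}\|\hat b_j\|\le e^{C(1+P_\ell)}.\tag{3}$$

### B.2 Rebuilding a Minimizer

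A *cut* of a minimizer is a hidden layer $\ell$ with $\bar a_\ell\le a_0$. We attach three numbers to it.

- $\beta_\ell\ge0$ is the least bias for which, with one choice of sign, $\pm v_\ell^T\alpha_{\ell-1}(x_i)+\beta_\ell\ge0$ for all $i$.
- $G_\ell$ is the infimal gain of a network, of any depth, that sends each $t_\ell^i$ to $y_i$.
- $g_\ell=\rho_L+\log(1+C\bar a_\ell^2)-\log G_\ell$, with the constant of Lemma 5.

The map of Lemma 5 followed by the remaining layers competes for $G_\ell$, so $g_\ell\ge0$. Also $c\le G_\ell\le C$.

**Lemma 8.** *Let $n_0\le n\le L/4$, with $n_0$ a large constant, and put $A_n=\sum_{n<j\le2n}(a_j+\kappa_j)$. There is a cut $\ell(n)\in(n,2n]$ with*
$$\bar a_{\ell(n)}^2+\beta_{\ell(n)}^2\le CA_n/n.$$

*Proof.* By (3), $\|\alpha_\ell(x_i)\|\le e^{C\sqrt n}$ for $\ell\le2n$. Choose $m$ of order $\sqrt n$ so that $2^m$ exceeds this bound.

Some window of $3m$ consecutive layers in $(n,2n]$ has $\sum(a_j+\kappa_j)\le CA_n/\sqrt n$. Discard its last layer. Every remaining layer is a cut with $\bar a_\ell^2\le CA_n/n$, so we are done if one of them has $\beta_\ell=0$.

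Otherwise, the numbers $v_\ell^T\alpha_{\ell-1}(x_i)$ take both signs at each of these layers. Their differences are bounded, so they are bounded themselves. Lemma 4 then gives
$$\|\alpha_\ell(x_i)\|\le C+\tfrac12\|\alpha_{\ell-1}(x_i)\|.$$
After $m$ steps the activations are bounded. Among the later layers, choose one with $a_\ell+\kappa_\ell\le CA_n/n$. There,
$$\tilde\alpha_\ell(x_i)=s_\ell\|W_\ell\|_F\,\big(v_\ell^T\alpha_{\ell-1}(x_i)\big)u_\ell+O\big(\sqrt{A_n/n}\big).$$
By (F), the ReLU shortens the distance between the two extreme points by at least $c\beta_\ell-C\sqrt{A_n/n}$. It can shorten it by at most $Ca_\ell$. This bounds $\beta_\ell$. ∎

**Lemma 9.** *Let $\ell\le L/\log L$ be a cut of a minimizer of any depth $L'$. As $L\to\infty$, uniformly in these choices,*
$$\Delta(L)-\Delta(L')+K_\ell+2g_\ell\le C\bar a_\ell^2+\beta_\ell^2+\frac{2+o(1)}{L}(\log L+CP_\ell)^2.\tag{4}$$

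*Proof.* Take a network that nearly attains $G_\ell$. Apply Lemma 6 with $\varepsilon=\log L/L$ and then Lemma 7, normalizing before each step. Using (3), we obtain a unit network $\mathcal N$ with these properties:

- its depth is $O(L/\log L)$;
- it sends the nonnegative numbers $\pm t_\ell^i+e^{-\rho_{\ell-1}}\beta_\ell$ to $y_i/G$, where $c\le G\le G_\ell e^{C\varepsilon}$;
- its squared biases sum to at most $e^{C(1+P_\ell)}$.

Build a competitor of depth $L$ as follows. Keep layers $1,\dots,\ell-1$. Let layer $\ell$ be a single neuron with weights $\pm v_\ell^T$ and bias $\beta_\ell$. Continue with a chain of single neurons, then $\mathcal N$, then a second chain. Both chains have zero biases and length $L/2+O(L/\log L)$, and they carry nonnegative values.

Let the profile $\rho$ move linearly to $-T$ along the first chain, stay constant along $\mathcal N$, and move linearly to $\log G$ along the second chain. The resulting network interpolates the data.

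Choose $T=\frac12\log L+C(1+P_\ell)$ so that the biases of $\mathcal N$ cost at most $1/L$. Each ramp has height at most $H=\frac12\log L+C(1+P_\ell)=o(L)$. Since $\psi(t)\sim2t^2$, each contributes at most $(4+o(1))H^2/L$ to (2). Therefore
$$\Delta(L)\le2\log G_\ell+\sum_{j<\ell}\kappa_j+\beta_\ell^2+\frac{2+o(1)}L(\log L+CP_\ell)^2.$$
Subtract $\Delta(L')=2\rho_{L'}+\sum_{j<\ell}\kappa_j+K_\ell$. ∎

### B.3 The Upper Bound

Let $L$ be large and $L'\ge L$, so that $\Delta(L)-\Delta(L')\ge0$. Call $n$ *admissible* if it is a power of two in $[n_0,L/(2\log L)]$. Let $n_*$ be the largest admissible number.

For admissible $n$, Lemmas 8 and 9 give
$$P_{4n}-P_{2n}\le\sqrt{2nK_{\ell(n)}}\le C\sqrt{A_n}+C\sqrt{n/L}\,(\log L+P_{2n}).$$
Sum over the admissible numbers up to $n$. Since $\sum A_n\le C$, Cauchy–Schwarz yields
$$P_{4n}\le C\sqrt{\log n}+C\sqrt{n/L}\,(\log L+P_{4n}).$$
In the admissible range $n/L=o(1)$ and $n\log^2L/L\le C\log n$. Hence
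$$P_{4n}\le C\sqrt{\log n}.\tag{5}$$
Substituting this into (4),
$$\Delta(L)-\Delta(L')+K_{\ell(n)}+2g_{\ell(n)}\le\frac Cn+(2+o(1))\frac{\log^2L}L.\tag{6}$$
Taking $n=n_*$ and $L'\to\infty$ proves part 1.

From now on $L'=L$. By (5), (6) and Cauchy–Schwarz, $P_\ell\le C\log\ell$ for all $\ell\ge2$. So $\|h_\ell^i\|\le\ell^C$.

For large $\ell$, take the largest admissible $n\le\ell/4$. Then (6) provides a cut $\ell'\le\ell/2$ with
$$K_{\ell'}+g_{\ell'}\le C\log^2\ell/\ell.\tag{7}$$

### B.4 Active Layers Need a Bias

**Lemma 10.** *Fix $\eta>0$. If $a_\ell\ge\eta$ and $\ell$ is large enough in terms of $\eta$, then some $j\in[\ell-C_\eta\log\ell,\ell]$ satisfies $\|\hat b_j\|\ge1/(C_\eta\log\ell)$.*

*Proof.* Let $\delta$ be small in terms of $\eta$, and let $m=\lceil C_1\log\ell\rceil$ with $C_1$ large. At most $C/\delta$ layers have activity above $\delta$. So a window of $O(m/\delta)$ layers ending at $\ell$ contains a run of $m$ layers, before $\ell$, with activity at most $\delta$. It suffices to rule out $\sum\|\hat b_j\|\le\sqrt\delta$ on this window. Suppose that this bound holds.

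*The data come close to a ray.* In the run, put $Z_j=\max_i\|h_j^i\|$ and $\tau_j=\max_i|t_j^i|\ge c$. Then
$$Z_j\le\tau_j+C\sqrt\delta\,Z_{j-1}+\sqrt\delta.$$
If $Z_{j-1}>4\tau_j$, this gives $Z_j\le Z_{j-1}/2$. Since $c\le Z_j\le\ell^C$, that cannot happen $m$ times in succession. Fix $j$ in the run with $Z_{j-1}\le4\tau_j$.

Relabel so that $|t_j^1|=\tau_j$, and put $\lambda_i=t_j^i/t_j^1\in[-1,1]$. Then $|1-\lambda_i|\le C/\tau_j$, and
$$z_j^i-\lambda_iz_j^1=E_j(h_{j-1}^i-h_{j-1}^1)+(1-\lambda_i)(E_jh_{j-1}^1+\hat b_j)=O(\sqrt\delta).$$
Also $\|z_j^1\|\ge\tau_j/2$. If $\lambda_i<0$, then (F) and $a_j\le\delta$ force $|\lambda_i|\|z_j^1\|=O(\sqrt\delta)$, and hence $t_j^i=O(\sqrt\delta)$. In all cases,
$$z_j^i=\lambda_i^+z_j^1+O(\sqrt\delta),\qquad \lambda_i^+=\max(\lambda_i,0).$$

*They stay close to a ray.* Without its bias, a unit layer is positively homogeneous and $1$-Lipschitz. The error in the last display therefore grows by at most the norm of the bias at each layer. With $w=h_\ell^1/t_j^1$, which is bounded, we obtain
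$$h_\ell^i=t_j^iw+O(\sqrt\delta).$$

*The activity is wasted.* We have
$$\|w\|^2\mathcal V(t_j)\le\mathcal V(h_\ell)+C\sqrt\delta\le\mathcal V(t_j)-\eta+C\sqrt\delta.$$
For small $\delta$, fact (I) gives a shallow map $t_j\mapsto h_\ell$ of mass at most $1-c\eta$.

Use it in place of layers $j,\dots,\ell$ in the competitor for $G_{\ell'}$. This shows $g_{\ell'}\ge c\eta$, which contradicts (7) for large $\ell$. ∎

### B.5 Locating the Thick Layers

Let $\ell$ be $\eta$-thick and large in terms of $\eta$. Then $a_\ell\ge c\eta^2$, and Lemma 10 provides a nearby layer $j$. By (7), $e^{2\rho_j}\|\hat b_j\|^2\le C\log^2\ell/\ell$, so
$$\rho_j\le-\tfrac12\log\ell+O_\eta(\log\log\ell).\tag{8}$$

If $j\le4n_*$, then (3) and (5) give $\rho_j\ge-C\sqrt{\log\ell}$. Together with (8), this bounds $\ell$ in terms of $\eta$.

Otherwise $\log\ell\sim\log L$. Put $\ell_*=\ell(n_*)$ and $p=j/L$. Both $\rho_{\ell_*}$ and $\rho_L$ are $o(\log L)$. Since $K_{\ell_*}=o(1)$, all increments of $\rho$ after $\ell_*$ are $o(1)$. By (6), Cauchy–Schwarz and (8),
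$$(2+o(1))\frac{\log^2L}{L}\ge K_{\ell_*}\ge(2-o(1))\left[\frac{(\rho_j-\rho_{\ell_*})^2}{j-\ell_*}+\frac{(\rho_L-\rho_j)^2}{L-j}\right]\ge\frac{2-o(1)}{4p(1-p)}\,\frac{\log^2L}L.\tag{9}$$
Thus $p\to\frac12$, which proves part 2.

In this second case all inequalities in (9) are asymptotically tight. In particular, $\rho_j\sim-\frac12\log L$. On each side of $j$, the squared deviations of the increments from their mean sum to $o(\log^2L/L)$. Their absolute values therefore sum to $o(\log L)$. Hence, for every layer $q$,
$$\rho_q=-\min(q/L,1-q/L)\log L+o(\log L).$$
By tameness, the diameter of $\alpha_q(X)$ is comparable to $e^{\rho_q}$.

Finally, apply Lemma 9 to this minimizer and the cut $\ell_*$, letting the depth of the competitor tend to infinity. With Lemma 8, this gives
$$\Delta(L)-R^{(1)}\ge K_{\ell_*}-C/n_*=(2-o(1))\frac{\log^2L}{L}.$$
Part 3 follows. ∎

## Appendix C. Proof of Theorem 2

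Take a training set within $\varepsilon$ of the given one. Let $\xi_i'>0$ be the first coordinates of its inputs. For a tame configuration, thickness is comparable to the distance from the nearest line, and we use the two interchangeably.

### C.1 The First Layers Are Thin

Let $G$ be the infimal gain of a network sending each $\xi_i'$ to $y_i$. Read the first coordinate with one neuron, and place any such network between two ramps as in Lemma 9. Letting $L\to\infty$ and then $T\to\infty$ gives $R^{(1)}\le2\log G$.

Conversely, (I) provides a shallow map $\xi_i'\mapsto x_i$ of mass at most $1+C\varepsilon$. Composing it with a minimizer gives $G\le(1+C\varepsilon)e^{\rho_L}$. By (2),
$$e^{\rho_L}\le G+o(1),\qquad\sum_\ell\kappa_\ell\le C\varepsilon+o(1).\tag{10}$$

Positive homogeneity gives
$$\|h_\ell^i-(\xi_i'/\xi_N')h_\ell^N\|\le C\varepsilon+\sum_{j\le\ell}\|\hat b_j\|,$$
and the same bound holds for $z_\ell$.

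Given $\eta$, choose $\varepsilon$ small and $L$ large. By (3) and (10), the representations in the first $C_\eta$ layers then have thickness below $\eta$. By Theorem 1(2), it remains to find a thick representation somewhere, with $\eta$ independent of small $\varepsilon$.

### C.2 Non-Monotone Labels

Suppose every $h_\ell$ is within $\delta$ of a line. Along a line, each coordinate of a layer's output is monotone. So if point $i'$ lies between $i$ and $i''$ at layer $\ell-1$, then
$$\langle h_\ell^{i'}-h_\ell^i,\;h_\ell^{i''}-h_\ell^{i'}\rangle\ge-C\delta.$$
For small $\delta$, tameness forces $i'$ to lie between them at layer $\ell$ too. By induction the labels are monotone, a contradiction. This proves part 1.

### C.3 The Staircase

With $\phi_1=\sigma(5-x)$ and $\phi_2=\sigma(x-3)$, we have on $[1,6]$
$$f_0=4-\sigma(\phi_1-\phi_2)-\sigma(3-\phi_1-\phi_2).$$
This network has gain $\sqrt2\cdot2\cdot\sqrt2=4$, and its middle matrix has rank two. Adding a parallel chain with weights $\lambda^{1/3}$ represents $f_0(x)+\lambda x$ with gain tending to $4$ as $\lambda\to0$. Networks with collinear pre-activations cannot match this.

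**Lemma 11.** *There is an absolute $c_0>0$ such that, for small $\lambda$ and $n>5/\lambda$, every composition of scalar shallow maps that interpolates the staircase data has product of masses at least $4+c_0$.*

*Proof.* Otherwise there are such compositions with $\lambda\to0$ and product $\Gamma\le4+o(1)$. Rescale each map to mass one, so that the composition outputs $y_i/\Gamma$. Every map is then $1$-Lipschitz. On the grid, each partial composition $t$ satisfies
$$\tfrac\lambda5|\xi-\xi'|\le|t(\xi)-t(\xi')|\le|\xi-\xi'|.$$

It follows that $t$ is monotone on $\{1,\dots,6\}$. Indeed, otherwise its value at some integer would lie between its values at two integers on the same side of it. Some grid point between those two would have value within $1/n$ of it, contradicting $1/n<\lambda/5$. Change signs so that all partial compositions increase on these six points.

Let $\gamma^{(j)}\in(0,1]^5$ list the five secant slopes of the $j$-th map. Their entrywise product is
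$$\mu=(1+\lambda,\ \lambda,\ 2+\lambda,\ \lambda,\ 1+\lambda)/\Gamma.$$
Summing the corresponding bounds over neurons shows that each $\gamma=\gamma^{(j)}$ satisfies
$$\sum_i|\gamma_{i+1}-\gamma_i|\le1,\qquad\gamma_1+\sum_i|\gamma_{i+1}-\gamma_i|+\gamma_5\le2.\tag{11}$$

Decompose the superlevel sets of $\gamma$ into intervals. By the second bound, $\gamma$ is a nonnegative combination of indicators of intervals, with total weight at most one. So $\gamma_i^{(j)}=\Pr(i\in I_j)$ for a random, possibly empty, interval $I_j\subset\{1,\dots,5\}$.

Take the $I_j$ independent and put $I=\bigcap_jI_j$. Then $\Pr(i\in I)=\mu_i$. Since $I$ is an interval,
$$\Pr(I\ne\emptyset)\ge\mu_1-\mu_2+\mu_3-\mu_4+\mu_5\ge1-o(1).$$

The interval $I_j$ misses $2$ exactly when one of the events
$$A_j=\{I_j\subset\{1\}\},\qquad B_j=\{I_j\subset\{3,4,5\}\}$$
occurs. Moreover,
$$\Pr\Big(\bigcup_jA_j\Big)\ge\mu_1-\mu_2\ge\tfrac14-o(1),\qquad\Pr\Big(\bigcup_jB_j\Big)\ge\mu_3-\mu_2\ge\tfrac12-o(1).$$
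If both unions occur, then $I$ is empty.

Let $\ell$ be the first index with $\Pr(\bigcup_{j\le\ell}A_j)\ge\frac1{10}$. Then also $\Pr(\bigcup_{j\ge\ell}A_j)\ge\frac1{10}$. Independence forces $\Pr(\bigcup_{j\ne\ell}B_j)=o(1)$. Thus $\Pr(B_\ell)\ge\frac12-o(1)$, which in turn forces $\Pr(\bigcup_{j\ne\ell}A_j)=o(1)$. Consequently,
$$\prod_{j\ne\ell}\gamma_2^{(j)}=1-o(1),\qquad\gamma_2^{(\ell)}=o(1).$$

By symmetry, some index $\ell'$ has the same properties for the point $4$. Since $\Pr(A_\ell)\ge\frac14-o(1)$, we have $\gamma_4^{(\ell)}\le\frac34+o(1)$, so $\ell'=\ell$.

Finally, $\gamma^{(\ell)}\ge\mu$ entrywise. Its total variation is therefore at least $\mu_1+2\mu_3+\mu_5-o(1)\ge\frac32-o(1)$. This contradicts (11). ∎

Fix $\lambda$ small enough that Lemma 11 applies and the explicit network has gain at most $4+c_0/2$. Fix also $n>5/\lambda$. By (I) and (10), minimizers for the perturbed data satisfy
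$$e^{\rho_L}\le(4+c_0/2)(1+C\varepsilon)+o(1).$$

Suppose every $z_\ell$ is within $\delta$ of a line. Apply Lemma 6 with parameter $\sqrt\delta$ and normalize. The result has depth at most $C/\sqrt\delta$. By tameness, its pre-activations are within $C\delta$ of lines, say with unit directions $n_\ell$.

Put $\tau_\ell^i=n_\ell^Tz_\ell^i$, so that $z_\ell^i=c_\ell+\tau_\ell^in_\ell+O(\delta)$ for some vector $c_\ell$. Then
$$\tau_{\ell+1}^i=n_{\ell+1}^T\big(W_{\ell+1}\sigma(c_\ell+\tau_\ell^in_\ell)+b_{\ell+1}\big)+O(\delta).$$
By Cauchy–Schwarz and (I), this step is realized by a scalar shallow map of mass at most $1+C\delta$.

Correct both ends by (I) to return to the unperturbed data. We obtain an interpolating composition with product of masses at most
$$(4+c_0/2)\,e^{C\sqrt\delta+C\varepsilon}+o(1).$$
For small $\delta$ and $\varepsilon$, this contradicts Lemma 11.

So some $z_\ell$ has thickness bounded below. The inequality $s_2(AB)\le\min\{s_2(A)s_1(B),s_1(A)s_2(B)\}$ gives the same conclusion for $W_\ell$ and $h_{\ell-1}$. This proves part 2. ∎

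## Appendix D. Proof of Theorem 3

### D.1 Construction

Let $\Omega$ be the closed ball of radius $\frac12$ around $(1,\dots,1)$, and put
$$S=\operatorname{diag}(1,e^{-1/2},e^{-1},1,\dots,1).$$
Since $k\ge3$, infinitely many hyperplanes through the origin are tangent to $\Omega$. Tilt $\sum_j(d_j-k)$ of them slightly. This gives vectors $w_\iota$ with nonzero coordinates such that the caps $\{x\in\Omega:w_\iota^Tx<0\}$ are nonempty and have disjoint closures. Let $\Omega_0$ be the rest of the ball.

Assign a time $t_\iota$ to each cap, using each $p_j$ exactly $d_j-k$ times. For a small $\gamma>0$, define
$$v_\iota(t)=\frac{S^{-2t}w_\iota}{w_\iota^TS^{-2t}w_\iota},\qquad f(x)=S\Big(x+\gamma\sum_\iota\sigma(-w_\iota^Tx)\,v_\iota(t_\iota)\Big).$$
The Jacobian and bottleneck ranks of $f$ both equal $k$. Since $R^{(0)}$ lies between them [2, Theorem 1], $R^{(0)}(f)=k$.

Consider networks of the form
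$$W_\ell=U_\ell S^{1/L}U_{\ell-1}^T,\qquad b_\ell=0,\qquad U_\ell^TU_\ell=I_k,\qquad U_0=U_L=I_k.\tag{12}$$
They have squared norm $L\operatorname{Tr}S^{2/L}$. Write $u_{\ell\nu}^T$ for the rows of $U_\ell$. Then $f_\theta=S\circ T_{L-1}\circ\dots\circ T_1$, where
$$T_\ell(x)=x+\sum_\nu\sigma(-u_{\ell\nu}^TS^{\ell/L}x)\,S^{-\ell/L}u_{\ell\nu}.\tag{13}$$

Let $n_\iota$ be the unit vector along $S^{-t_\iota}w_\iota$. Form $U_\ell$ from the rows $\sqrt\gamma\,n_\iota^T$ with $t_\iota=\ell/L$, together with the rows of
$$\Big(I-\gamma\sum_{t_\iota=\ell/L}n_\iota n_\iota^T\Big)^{1/2}.$$
For $\gamma$ small, independently of $L$, the latter neurons are always active. Also, points moved out of one cap do not enter the half-space of another. So (13) computes $f$.

### D.2 Rigidity

The least value of $\sum_\ell\|A_\ell\|_F^2$ subject to $A_L\cdots A_1=S$ is $L\operatorname{Tr}S^{2/L}$ [4]. At a generic point of $\Omega_0$, any network representing $f$ has Jacobian
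$$S=W_LD_{L-1}\cdots D_1W_1,$$
where $D_\ell$ is the diagonal projection onto the strictly active neurons. With $D_0=D_L=I$,
$$L\operatorname{Tr}S^{2/L}\le\sum_\ell\|D_\ell W_\ell D_{\ell-1}\|_F^2\le\|\theta\|^2.$$
So the network above is a minimizer, and every minimizer achieves equality. In particular, its biases vanish, and each of its nonzero neurons is active at generic points of $\Omega_0$.

Its weights form a minimal-norm factorization of $S$. Optimality under changes of hidden basis gives $W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T$, and hence $(W_1^TW_1)^L=S^2$. Successive polar decompositions now give the form (12). Discard the zero neurons. Every $T_\ell$ is the identity on $\Omega_0$, and $u_{\ell\nu}^TS^{\ell/L}x\ge0$ there.

*Each kink is made at its assigned time.* Fix a cap, drop its index, and write $p$ for its time. Take $x_0$ in the interior of $\Omega$ with $w^Tx_0=0$.

Near $x_0$, the set $\Omega_0$ is the half-space $w^Tx\ge0$. So each neuron is either strictly active at $x_0$, or has $S^{\ell/L}u_{\ell\nu}$ equal to a positive multiple of $w$. Call the latter *wall neurons*. Let $\gamma_\ell\in[0,1]$ be the sum of $\|u_{\ell\nu}\|^2$ over the wall neurons of layer $\ell$. Near $x_0$,
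$$T_\ell(x)=x+\gamma_\ell\,\sigma(-w^Tx)\,v(\ell/L).$$
Since $w^Tv(t)=1$, composing these maps and comparing with $f$ gives
$$\gamma\,v(p)=\sum_\ell\pi_\ell\,v(\ell/L),\qquad\pi_\ell=\gamma_\ell\prod_{j<\ell}(1-\gamma_j)\ge0.\tag{14}$$

In terms of the coordinates $w_1,w_2,w_3$ of $w$, define
$$\Lambda(x)=e^{2p}\frac{x_1}{w_1}-2e^p\frac{x_2}{w_2}+\frac{x_3}{w_3}.$$
Then $\Lambda(S^{-2t}w)=(e^t-e^p)^2$. Applying $\Lambda$ to (14) forces $\pi_\ell=0$ for $\ell\ne pL$. Since $\gamma<1$, it follows that $\gamma_{pL}=\gamma$ and that no other layer has a wall neuron for this cap.

*No other neuron switches.* Let $O$ be the set of points in the interior of the cap at which only its wall neurons have negative pre-activation. It is relatively closed, and it contains points near $x_0$.

We show that it is open. At a point of $O$ the wall neurons are strictly negative, so they remain negative nearby. At generic nearby points,
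$$1-\gamma=\det(S^{-1}Jf)=\prod_\ell\det\Big(I-\sum_{\nu\text{ inactive}}u_{\ell\nu}u_{\ell\nu}^T\Big).$$
All the matrices on the right lie between $0$ and $I$. The wall neurons alone give the factor $1-\gamma$, and any further inactive neuron would make the product strictly smaller. So there is none, and by continuity a whole neighborhood lies in $O$. By connectedness, $O$ is the entire interior of the cap.

### D.3 The Representations

The two preceding steps determine every hidden representation. Put $t=\ell/L$ and
$$z_t(x)=S^t\Big(x+\gamma\sum_{t_\iota<t}\sigma(-w_\iota^Tx)\,v_\iota(t_\iota)\Big).$$
Then $\tilde\alpha_\ell(x)=U_\ell z_t(x)$. With $z=z_t(x)$ and $z'=z_t(y)$,
$$\alpha_\ell(x)^T\alpha_\ell(y)=z^T\Big(I-\gamma\sum_{t_\iota=t}n_\iota n_\iota^T\Big)z'+\gamma\sum_{t_\iota=t}\sigma(n_\iota^Tz)\,\sigma(n_\iota^Tz').$$
This kernel depends only on $t$.

The matrix in the first term is positive definite. The $k$ coordinates of $z_t$ and the functions $\sigma(n_\iota^Tz_t)$ with $t_\iota=t$ are linearly independent, because each of the latter has a kink on its own wall. The rank of the kernel is therefore $k+\#\{\iota:t_\iota=t\}$, as claimed.

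Finally, $\|W_\ell\|_{op}\le1$ and $b_\ell=0$ for all $\ell$. All activations and backward Jacobians are thus bounded on $\Omega$, and the NTK is $O(L)$. ∎
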